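# One Inexact Line Search Can Destroy the Acceleration of the FR–WYL Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic function with exact line searches, every convex combination of the FR, PRP and WYL formulas reduces to the linear conjugate gradient method. We show that, without restarts, this property is unstable whenever the WYL weight is positive. For each fixed $p$ and all large $\kappa$, we construct a quadratic function with condition number at most $\kappa$ on which the method halves the objective gap in $O(\ln\kappa)$ iterations. A single suitable relative error of at most $\kappa^{-p}$ in the first steplength raises this number to $\Omega(\kappa)$. To keep the worst-case bound $O(\sqrt\kappa)$ on quadratic functions, the strong Wolfe–Powell parameter must satisfy $\sigma\le\exp(-c\sqrt\kappa)$. If the WYL weight is zero, $\sigma$ of order $\kappa^{-7}$ is enough. A small change in the WYL formula restores this polynomial tolerance.

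## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth with gradient $g$. A nonlinear conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,\tag{1.2}$$

where $g_k=g(x_k)$. Put

$$\rho_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \gamma_k=\frac{g_{k+1}^Tg_k}{\|g_k\|^2}.$$

The Fletcher–Reeves (FR) [1], Polak–Ribière–Polyak (PRP) [2] and Wei–Yao–Liu (WYL) [3] formulas then read

$$\beta_k^{\rm FR}=\rho_k^2,\qquad \beta_k^{\rm PRP}=\rho_k^2-\gamma_k,\qquad \beta_k^{\rm WYL}=\rho_k^2-\rho_k\gamma_k.\tag{1.3}$$

The steplength is usually required to satisfy the strong Wolfe–Powell (SWP) conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1.4}$$

with $0<\delta<1/2$ and $0<\sigma<1$.

Al-Baali [4] obtained sufficient descent and global convergence of the FR method for $\sigma<1/2$. Huang et al. [5] obtained sufficient descent of the WYL method for $\sigma<1/4$. Following Andrei's convex combinations [6], Yuan [7] studied $\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR}$. He proved sufficient descent when $(2\lambda_1+\lambda_2)\sigma<1/2$, tested the weights $\lambda_1=\lambda_2=1/2$, and asked how the weights should be chosen.

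These results say how inaccurate a line search may be if the method is to descend and converge. We ask how inaccurate it may be if the method is to remain faster than steepest descent. On a quadratic function with condition number $\kappa$, exact line searches give $\gamma_k=0$. All the formulas (1.3) then coincide with the method of Hestenes and Stiefel [8] and halve the objective gap in $O(\sqrt\kappa)$ iterations. Steepest descent may need a number of order $\kappa$.

For the standard linear method, Greenbaum [9] showed that the $\sqrt\kappa$ rate survives polynomially small rounding errors (see also [10]). Algebraically equivalent implementations can amplify rounding errors and delay convergence [11]. Crowder and Wolfe [12] and Powell [13] studied the loss of termination caused by a wrong initial direction. On nonquadratic strongly convex functions, FR and PRP need not improve on steepest descent [14, 15]. We know of no earlier proof that a CG formula with quadratic termination can fall to the steepest descent rate after a line search error smaller than any prescribed power of $1/\kappa$.

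We prove that this happens for the WYL method and for every convex combination of (1.3) with positive WYL weight. The following statements concern the worst case over strictly convex quadratic functions of all dimensions, at a fixed relative accuracy and without restarts.

- Let $\sigma=\kappa^{-p}$ with fixed $p\ge8$. The number of iterations is $O(\sqrt\kappa)$ if the WYL weight is zero and $\Omega(\kappa)$ otherwise. For combinations of FR and WYL with positive WYL weight it is $\Theta(\kappa)$.
- If the WYL weight is positive, the bound $O(\sqrt\kappa)$ requires $\ln(1/\sigma)=\Omega(\sqrt\kappa)$. It holds once $\ln(1/\sigma)\ge C\sqrt\kappa\ln\kappa$.

The lower bounds use one inexact step, and all later steps are exact. The same slowdown occurs with exact line searches on a function that is extremely close to a quadratic one.

Section 2 describes the algorithm. Section 3 gives the law of error propagation and the upper bounds. Section 4 proves the lower bound, which is the main result, and Section 5 concludes.

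## 2. Algorithm

**Algorithm 2.1.**

*Step 1.* Choose $x_0$ and weights $\lambda_1,\lambda_2,\lambda_3\ge0$ with sum one. Set $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise find $\alpha_k>0$ satisfying (1.4) and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Set $d_{k+1}=-g_{k+1}+\beta_kd_k$, where

$$\beta_k=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR}+\lambda_3\beta_k^{\rm PRP}=\rho_k^2-h(\rho_k)\gamma_k,\qquad h(\rho)=\lambda_1\rho+\lambda_3.\tag{2.1}$$

*Step 4.* Increase $k$ by one and return to Step 2.

The case $\lambda_3=0$ consists of those methods of [7] that reduce to linear CG. We also consider the modified formula

$$\beta_k^{\rm M}=\beta_k^{\rm FR}\,\frac{\|g_{k+1}-g_k\|^2}{\|g_{k+1}\|^2+\|g_k\|^2}=\rho_k^2-\frac{2\rho_k^2}{1+\rho_k^2}\gamma_k.\tag{2.2}$$

Write $F_k=f(x_k)-\min f$, and let $0<\varepsilon\le1/2$. For fixed weights and fixed $\delta$, let $\mathcal N(\kappa,\sigma,\varepsilon)$ be the supremum of the number of iterations needed to reach $F_k\le\varepsilon F_0$. The supremum is over all strictly convex quadratic functions with condition number at most $\kappa$, all initial points, and all steplengths satisfying (1.4). A run that breaks down earlier counts as infinite.

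## 3. The Properties and the Upper Bounds

The letters $c$ and $C$ denote positive constants that may change from line to line. We put

$$G_k=\|g_k\|^2,\quad y_k=g_{k+1}-g_k,\quad \phi_k=\frac{\beta_k}{\rho_k^2},\quad r_k=-\frac{g_k^Td_k}{G_k},\quad \nu_k=\frac{y_k^Td_k}{G_k}-1.$$

As in [4, 7], conditions (1.2) and (1.4) give

$$r_0=1,\qquad |r_{k+1}-1|\le\sigma|\phi_kr_k|.\tag{3.1}$$

**Assumption 3.1.** $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite with condition number at most $\kappa$.

### 3.1. The Propagation of Errors

**Lemma 3.2.** *Under Assumption 3.1, every iteration (1.2) with $\alpha_k>0$ and nonzero gradients satisfies*

$$\gamma_0+\nu_0=0,\qquad \frac{\gamma_{k+1}+\nu_{k+1}}{\alpha_{k+1}}=\phi_k\,\frac{\gamma_k-\rho_k^2+\beta_k(1+\nu_k)}{\alpha_k}.\tag{3.2}$$

*Proof.* The first identity follows from $d_0=-g_0$. Since $y_k=\alpha_kAd_k$, we have

$$\frac{(g_{k+1}+d_{k+1})^Ty_{k+1}}{\alpha_{k+1}}=\beta_kd_k^TAd_{k+1}=\beta_k\frac{(-g_{k+1}+\beta_kd_k)^Ty_k}{\alpha_k}.$$

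Division by $G_{k+1}$ gives the second. □

Let $E_k=\gamma_k/\alpha_k$. When $\nu_k=\nu_{k+1}=0$, which is the case for exact line searches, (2.1) and (3.2) become

$$\beta_k=\rho_k^2-h(\rho_k)\alpha_kE_k,\qquad E_{k+1}=\phi_k\bigl(1-h(\rho_k)\bigr)E_k.\tag{3.3}$$

For $h=0$, propagation formulas of this kind go back to [8, Section 8]. A small error is thus multiplied by about $1$ in the FR method, by $0$ in the PRP method, and by about $1-\rho_k$ in the WYL method. Only the last factor can be large.

### 3.2. The Upper Bounds with the Strong Wolfe–Powell Line Search

For FR, the next theorem is in substance known from [9]. We give a short proof that covers the other formulas.

**Theorem 3.3.** *Let Assumption 3.1 hold, and put $X=\kappa/\varepsilon$ and $N=\lceil6\sqrt\kappa\rceil\lceil\log_2(1/\varepsilon)\rceil$. Consider (1.2) and (1.4) with*

$$\beta_k=(1+u_k)\rho_k^2-h_k\gamma_k,\qquad |u_k|\le\sigma.$$

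*There is an absolute constant $c_0>0$ such that $F_k\le\varepsilon F_0$ is reached within $N$ iterations, along descent directions, in each of the following cases:*

*(i) $0\le h_k\le2$ and $\sigma\le c_0X^{-7}$;*

*(ii) $h_k=\lambda_1\rho_k+\lambda_3$ and $\sigma\le c_0X^{-7-N/2}$.*

*Proof.* Scale the problem so that $I\preceq A\preceq\kappa I$ and $F_0=1$. Suppose that the target is not reached within $N$ iterations. Put $H=1$ in case (i) and $H=\sqrt X$ in case (ii). Define

$$p_k=d_k/G_k,\qquad t_k=\|p_k\|^2,\qquad \Theta_k=\sum_{i\le k}G_i^{-1}.$$

Then $p_{k+1}=\phi_kp_k-g_{k+1}/G_{k+1}$, and hence

$$t_{k+1}=\phi_k^2t_k+(2r_{k+1}-1)/G_{k+1}.\tag{3.4}$$

We first show by induction that $|\phi_k-1|\le c_1/(N^2X)$ for $k<N$, where $c_1$ is a small absolute constant. Assume this for the indices below $k$, and let $i\le k$. By (3.1), $r_i=1+O(\sigma)$ and $\nu_i=O(\sigma)$. So $d_i$ is a descent direction and

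$$F_i-F_{i+1}=\tfrac12\alpha_iG_i(1+O(\sigma)).\tag{3.5}$$

In particular $G_i,G_{i+1}\in[2\varepsilon,2\kappa]$. This gives $X^{-1}\le\rho_i^2\le X$ and $|1-h_i|\le H$. By (3.4),

$$\Theta_i/2\le t_i\le2\Theta_i\le CN/\varepsilon.$$

From $\alpha_id_i^TAd_i=G_i(1+\nu_i)$ we obtain $1/2\le1/\alpha_i\le CNX^2$. Thus (3.2) shows that $\tilde E_i=(\gamma_i+\nu_i)/\alpha_i$ satisfies

$$\tilde E_0=0,\qquad |\tilde E_{i+1}|\le\phi_iH\bigl(|\tilde E_i|+CNX^3\sigma\bigr)\quad(i<k).$$

It follows that $|\gamma_k|\le CH^kN^2X^3\sigma$ and

$$|\phi_k-1|\le\sigma+2HX|\gamma_k|\le CH^NN^2X^4\sigma.$$

Since $N\le C\sqrt X$, a small $c_0$ closes the induction. It also ensures $|\gamma_k|\le1/4$.

Now let $V_k=2t_kF_k+p_k^Tx_k$. This quantity vanishes for exact linear CG (compare [8, Section 6]). Using $g_k^Tx_k=2F_k$, we find $V_0=0$ and

$$\begin{aligned}V_{k+1}-V_k={}&2(\phi_k^2-1)t_kF_{k+1}+(\phi_k-1)p_k^Tx_{k+1}\\&+4(r_{k+1}-1)\frac{F_{k+1}}{G_{k+1}}+t_k\bigl(\alpha_kG_k-2(F_k-F_{k+1})\bigr).\end{aligned}$$

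Each term is $O(c_1/N)$, so $|V_k|\le1$ for $k\le N$. Since $|p_k^Tx_k|\le\sqrt{2t_kF_k}$, this implies $\Theta_kF_k\le2t_kF_k<3$.

By (3.5) and $|\gamma_k|\le1/4$,

$$G_k/2\le\|y_k\|^2\le\kappa\alpha_kG_k(1+\nu_k)\le3\kappa(F_k-F_{k+1}).$$

For $j+l\le N$, the Cauchy–Schwarz inequality therefore gives

$$l^2\le\Theta_{j+l}\sum_{k=j}^{j+l-1}G_k\le18\kappa F_j/F_{j+l}.$$

Hence $F_k$ is halved every $\lceil6\sqrt\kappa\rceil$ iterations, and $F_N\le\varepsilon$. This is a contradiction. □

**Theorem 3.4.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Let $\beta_k=(1-\lambda)\beta_k^{\rm FR}+\lambda\beta_k^*$, where $0<\lambda\le1$ and $\beta_k^*$ is $\beta_k^{\rm WYL}$ or $\beta_k^{\rm M}$. Under (1.4) with $\sigma\le1/5$, the method reaches $F_k\le\varepsilon F_0$ within $C\kappa\ln(1/\varepsilon)$ iterations, where $C$ depends only on $\lambda$ and $\delta$.*

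*Proof.* Since $0\le\phi_k\le2$, (3.1) gives $1/3\le r_k\le5/3$. Put $a_k=\|y_k\|/\|g_k\|$ and $\psi_k=\|d_k\|/\|g_k\|\ge1/3$.

We have $|\rho_k-1|\le a_k$, $|\gamma_k-1|\le a_k$ and $a_k\le1+\rho_k$. These inequalities give $\beta_k^*\le2\rho_ka_k$, and so

$$\psi_{k+1}\le1+(1-\lambda+2a_k)\psi_k.$$

Also $a_k\psi_k\ge y_k^Td_k/G_k\ge1/4$. Consequently

$$\ln\psi_{k+1}-\ln\psi_k\le-\lambda+6a_k.\tag{3.6}$$

By cocoercivity and (1.4), $\|y_k\|^2\le L\alpha_ky_k^Td_k\le2L(F_k-F_{k+1})/\delta$. As $G_k\ge2\mu F_k$, we get $a_k^2\le(\kappa/\delta)\ln(F_k/F_{k+1})$. Summing (3.6) yields

$$\lambda k\le\ln3+6\sqrt{k(\kappa/\delta)\ln(F_0/F_k)},$$

which proves the assertion. □

**Corollary 3.5.** *Formula (2.2) is covered by Theorem 3.3(i). Moreover, let $f$ be a possibly nonconvex function whose initial level set is bounded and whose gradient is Lipschitz near that set. Then (2.2) and (1.4) with $\delta<\sigma\le1/5$ give sufficient descent and $\liminf\|g_k\|=0$.*

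*Proof.* Here $h_k=2\rho_k^2/(1+\rho_k^2)\in[0,2]$, and $r_k\ge1/3$ as above. Under the stated assumptions on $f$, Gilbert and Nocedal [16, Theorem 4.3] prove $\liminf\|g_k\|=0$ for Wolfe methods with sufficient descent, $\beta_k\ge0$ and their Property (∗). For that property it suffices that, when the gradient norms stay between positive constants, $\beta_k$ is bounded and tends to zero uniformly with $\|x_{k+1}-x_k\|$. This follows from $0\le\beta_k^{\rm M}\le2\rho_ka_k$. □

## 4. The Lower Bound

Throughout this section $\lambda_1>0$, and constants may depend on the weights. We consider two kinds of single error.

- **(A)** The steplength $\alpha_0$ is $1+u$ times the exact one.
- **(B)** The steplength $\alpha_0$ is exact, but $\beta_0$ is multiplied by $1+u$.

Everything afterwards is exact. Thus $\nu_0=u$ in case (A) and $\nu_0=0$ in case (B). In both cases $\nu_1=-\phi_0\nu_0$ and $\nu_k=0$ for $k\ge2$.

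We first prescribe the scalars of a run. In its first stage the error grows geometrically. In its second stage the coefficients have period three and the convergence is slow. We then show that some positive definite matrix produces these scalars. This is a moment problem, and the main difficulty is the positivity of its solution. Transfer matrices, Weyl functions, products of eigenfunctions and the Volterra flow are classical tools for Jacobi matrices; see [17].

### 4.1. Coefficients of Period Three

A *pattern* is a positive vector $(q_0,e_0,q_1,e_1,q_2,e_2)$, with indices taken modulo three. It represents the coefficients $\alpha_i=1/q_i$ and $\beta_i=e_i/q_i$. With $z=t^2$, define

$$T_i=\begin{pmatrix}\beta_i^{-1/2}&0\\0&\beta_i^{1/2}\end{pmatrix}\begin{pmatrix}1&\alpha_it\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-t&1\end{pmatrix},\tag{4.1}$$

$$M=T_2T_1T_0,\qquad \Delta=\operatorname{tr}M,\qquad Z=M-\tfrac12\Delta I.$$

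Then $\det M=1$, and multiplication gives

$$\sqrt{I_3I_4}\,\Delta=I_3+I_4-I_2z+I_1z^2-z^3,\tag{4.2}$$

where

$$I_1=\sum_i(q_i+e_i),\quad I_2=\sum_i(q_iq_{i+1}+e_ie_{i+1}+e_iq_{i-1}),\quad I_3=q_0q_1q_2,\quad I_4=e_0e_1e_2.$$

The intervals of $z$, or of $t\ge0$, on which $|\Delta|\le2$ are called *bands*. Their endpoints are called *edges*. By (3.3), one period multiplies an infinitesimal error by

$$\Lambda=\prod_i\bigl(1-h(\sqrt{\beta_i})\bigr).$$

We write $[v,w]=\det(v,w)$ and $w_0=(1,0)^T$. The product of the two coordinates of $v$ is denoted by $\operatorname{pr}(v)$.

On the half-line $h(R)\ge2$, the function $(h(R)-1)^2(1-h(R^{-2}))$ starts below one and increases to infinity with positive derivative. Fix the $R$ at which it equals one, and put $\ell=h(R)-1$. Then $\ell>1$, $1-h(R^{-2})=\ell^{-2}$ and $R\ge\ell+1$.

The *base pattern* is

$$(q_0,q_1,q_2)=(q_0,1,1),\qquad(\beta_0,\beta_1,\beta_2)=(R^2,R^2,R^{-4}).$$

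It has $\Lambda=1$. For this pattern define $\chi_i$, $\chi$ and a quadratic form $\bar Q$ by

$$(e_0\chi_0,e_1\chi_1,e_2\chi_2)=(1,-\ell,\ell-1),\qquad\chi=\sum_i\chi_i,\qquad \bar Q(v)=\sum_{i=0}^2\chi_i\operatorname{pr}(T_i\cdots T_0v).$$

**Lemma 4.1.** *There is $q_0\in(1,\ell)$ such that $\chi>0$ and the base pattern has the following properties.*

*(a) For $t>0$, the vector $w_0$ is not an eigenvector of $M$ for an eigenvalue of modulus at most one. The cubic $\Delta$ takes each value in $[-2,2]$ at three distinct points $z\ge0$. Thus there are three bands, with one edge at zero and five positive edges.*

*(b) At a positive edge, let $v$ be a unit eigenvector of $M$. Then $\bar Q(v)\,d|\Delta|/dt>0$. Moreover, $\Delta\bar Q(Zw)/[w,Zw]$ has the same positive value for all real $w$ with $[w,v]\ne0$.*

*(c) The differentials of $I_1,I_2,I_3,I_4,\Lambda$ are linearly independent.*

*Proof.* For $1<q_0<\ell$,

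$$\chi=R^{-2}(q_0^{-1}-\ell)+(\ell-1)R^4>(\ell-1)(R^4-2R^{-2})>0.$$

(a) The entry $M_{21}$ is a nonzero constant times $tp(z)$, where

$$p(z)=(z-R^2)(z-q_0-R^2q_0)-(z-q_0).$$

At a root of $p$,

$$M_{11}=\frac{R^2(z-q_0)}{q_0(z-R^2)}.$$

Since $R^2>2\ell+2$, we have $p(2q_0)>0>p(R^2)$. So $p$ has roots $z_1\in(2q_0,R^2)$ and $z_2>R^2$. At these roots $M_{11}<-1$ and $M_{11}>1$, respectively, which proves the first assertion. The second follows from $\Delta(0)=2$, $\Delta(z_1)<-2$, $\Delta(z_2)>2$ and $\Delta(+\infty)=-\infty$.

(b) Let $\partial$ denote differentiation along $e_i\mapsto e_i\exp(s\chi_i)$ at $s=0$, with the $q_i$ fixed. Then $\partial I_1=0$ and

$$\partial I_2=\sum_ie_i\chi_i(q_{i-1}-e_i)=\ell+\ell R^2-(\ell-1)R^{-4}-q_0(\ell+R^2).$$

This is positive at $q_0=1$ and negative at $q_0=\ell$. By (4.2),

$$\partial\Delta=\chi(1-\Delta/2)-z\,\partial I_2/q_0.$$

Choose $q_0$ so that $\partial I_2$ is positive and sufficiently small. Then

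$$\partial|\Delta|<0\quad\text{at all five positive edges.}\tag{4.3}$$

At such an edge $Z$ is nilpotent, and it is nonzero by (a). Hence $Zw=a[v,w]v$ with $a\ne0$. Suppose that one factor in (4.1) is multiplied on the left by $I+sY$, where $\operatorname{tr}Y=0$. The derivative of $\Delta$ in $s$ is then $a[v',Yv']$, where $v'$ is the image of $v$ under the factors up to that one.

For the diagonal factors this gives $\partial\Delta=a\bar Q(v)$. For the triangular factors it shows that $d\Delta/dt$ is $-a$ times a sum of squares, and this derivative is nonzero by (a). Finally, $\bar Q(Zw)/[w,Zw]=-a\bar Q(v)$. Both assertions now follow from (4.3).

(c) Consider a linear relation among $dI_1,\dots,dI_4$. The $q_1$ and $q_2$ components of $dI_2$ differ by $e_2-e_0\ne0$, while those of the other differentials agree. So the coefficient of $dI_2$ vanishes. Since $e_1\ne e_2$, the $e_1$ and $e_2$ components then eliminate $dI_1$ and $dI_4$, and hence also $dI_3$.

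The Volterra field

$$\dot q_i=q_i(e_i-e_{i-1}),\qquad\dot e_i=e_i(q_{i+1}-q_i)$$

annihilates $I_1,\dots,I_4$, as differentiation shows. It changes $\ln\beta_2$ at the rate $q_0-1+R^2-R^{-4}>0$. Since $\beta_0=\beta_1$ and $\beta_0\beta_1\beta_2$ is preserved, its first-order effect on $\Lambda$ equals that of a nonzero variation of $R$. This effect is nonzero. □

Fix $t_{\max}$ beyond all edges, with $t_{\max}^2$ more than five times every entry of the base pattern. Let $\mathcal K$ be the set of pairs $(t,v)$ for which $0<t\le t_{\max}$, the base pattern has $|\Delta|\ge2$, and $v$ is a real unit eigenvector for its eigenvalue of modulus at most one. This set is compact.

The next lemma provides a nearby pattern that amplifies errors.

**Lemma 4.2.** *For every small $s>0$ there is a pattern $\mathcal P_s$, within $O(s)$ of the base pattern, with $\beta_0\beta_1\beta_2=1$ and $\Lambda=1+s$, for which the following holds. Put $\Lambda_0=1+s/2$. Let $M'$ be the matrix of any pattern sufficiently close to $\mathcal P_s$, and let $w_j=M'(t)^jw_0$. Then, with constants depending on $s$:*

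*(a) $|[w_j,v]|\ge c\|w_j\|$ for all $j\ge0$ and all real $(t,v)$ in a neighborhood of $\mathcal K$;*

*(b) $\|w_{J-j}\|\,\|M'^{-j}\|\le C\Lambda_0^{j/2}\|w_J\|$ for $0\le j\le J$ and $0\le t\le t_{\max}$.*

*Proof.* By Lemma 4.1(c), there is a smooth curve $\mathcal P_s$ on which $I_1$ is fixed, $I_2$ is decreased by $s$, $I_3=I_4=q_0(1-t_{\max}^2s)$ and $\Lambda=1+s$. At $s=0$,

$$d\Delta/ds=z/q_0-t_{\max}^2(2-\Delta).$$

Hence $\mathcal P_s$ has $|\Delta|\ge2+cs$ on $\mathcal K$. The spectral radius $\varrho$ of its matrix is therefore at least $1+c\sqrt s$ there.

(a) First let $M'$ belong to $\mathcal P_s$ and let $(t,v)\in\mathcal K$. By Lemma 4.1(a), $|[w_0,v]|\ge c$. The numbers

$$a_j=(\operatorname{sgn}\Delta)^j[w_j,v]/[w_0,v]$$

satisfy $a_{j+1}=(\varrho+\varrho^{-1})a_j-a_{j-1}$ and $a_0=1$. We have $a_1\ge1$ at $s=0$, so $a_1\ge1-Cs>\varrho^{-1}$ for small $s>0$. Thus $a_j=a\varrho^j+(1-a)\varrho^{-j}$ with $a>0$. It follows that

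$$a_j\ge\min\{a,1\}\varrho^j\ge c\|w_j\|.$$

All the inequalities used are strict on a compact set, so they persist for nearby data.

(b) We always have $\|M'^{-j}\|\le C(j+1)\varrho^j$. This proves (b) when $\varrho\le\Lambda_0^{1/8}$. The remaining $t$ lie in a compact set on which the matrix of $\mathcal P_s$ is hyperbolic. There $w_0$ is not a contracting eigenvector, because $|M_{11}|>1$ at the two positive roots of $M_{21}$ persists for small $s$. Hence $\|w_j\|\asymp\varrho^j$ uniformly, and (b) follows. □

### 4.2. The Prescribed Run

Fix a small $s$. Let $J\ge1$ be an integer, let $K$ be a large constant, and let $0<\theta\le\eta$, where $\eta$ is small in terms of $K$. No constant below depends on $J$, $\eta$ or $\theta$. We choose scalars that satisfy (2.1) and (3.2), with the error (A) or (B).

*The slow stage, $k\ge3J$.* Take the steplengths of the base pattern. By the implicit function theorem, there is $R'=R+O(\eta)$ such that

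$$(\rho_0,\rho_1,\rho_2)=(R',R',\mathrm e^{-\theta}R'^{-2})\quad\text{satisfies}\quad\prod_i(1-h(\rho_i))=\mathrm e^{2\eta}.$$

Start (3.3) from a small value $E^*$ and apply it three times. To first order the successive errors are $E^*(1,-\ell,\ell^2)$, and $1-\phi_i=(1+\ell)\chi_iE^*$. Since $\chi>0$, we can choose $0<E^*=O(\eta)$ with

$$\phi_0\phi_1\phi_2=\mathrm e^{-2\eta},\qquad 1-\phi_i=2\eta\chi_i/\chi+O(\eta^2).\tag{4.4}$$

The error then returns to $E^*$ after three steps, and we repeat these steps forever. Their pattern lies within $O(\eta)$ of the base pattern and has $\beta_0\beta_1\beta_2=\mathrm e^{-2(\eta+\theta)}$. From now on, $M$, $\Delta$ and $Z$ refer to this pattern.

*The amplifying stage, $k<3J$.* Use $\mathcal P_s$ with $e_2$ multiplied by $\mathrm e^{-2K\eta}$, and call its matrix $M'$. With $\alpha_k$ and $\beta_k$ fixed, (3.3) determines $\rho_k$ near $\sqrt{\beta_k}$ and a local diffeomorphism $E_k\mapsto E_{k+1}$ fixing zero. The composition over one period has derivative at least $\Lambda_0$ near zero. Solve backwards from $E_{3J}=E^*$ down to $k=2$. This gives $E_2>0$ and $|E_k|\le C\eta\Lambda_0^{k/3-J}$.

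*The first two steps.* Given a small $u$, relations (2.1) and (3.2), with the single error included, determine $\gamma_0,\rho_0,\gamma_1,\rho_1,E_2$ in turn. For the base coefficients, the derivative of $E_2$ at $u=0$ is

$$-\ell\bigl(1+q_0(R^2+\ell)\bigr)-R^2\ \text{ in case (A)},\qquad-\ell q_0R^2\ \text{ in case (B)}.$$

It remains negative for nearby coefficients. So the required value of $E_2$ is produced by some $u$ with

$$-C\eta\Lambda_0^{-J}\le u<0.\tag{4.5}$$

Define

$$G_k=\prod_{i<k}\rho_i^2,\qquad B_k=\prod_{i<k}\beta_i,\qquad\Gamma_k=G_k/B_k.$$

The construction gives

$$\begin{gathered}\Gamma_{k+1}=1+O(\eta),\qquad|\Gamma_{k+1}-\Gamma_k|\le C\eta\Lambda_0^{k/3-J}\quad(k<3J),\\ \Gamma_{k+3}=\mathrm e^{2\eta}\Gamma_k\quad(k\ge3J).\end{gathered}\tag{4.6}$$

### 4.3. The Moment Problem

Define polynomials in $x$ by $P_0=1$, $S_0=0$ and

$$D_k=S_k-P_k,\qquad P_{k+1}=P_k+\alpha_kxD_k,\qquad S_{k+1}=\beta_kD_k.\tag{4.7}$$

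On a quadratic function, (1.2) gives $g_k=P_k(A)g_0$ and $d_k=D_k(A)g_0$. The polynomials $P_k^2$ $(k\ge0)$ and $P_kS_k$ $(k\ge1)$ have degrees $2k$ and $2k-1$. Hence there is a unique linear functional $\mathcal L$ with

$$\mathcal L(P_k^2)=G_k,\qquad\mathcal L(P_kS_k)=\tau_k,\tag{4.8}$$

where $\tau_1=\beta_0\nu_0$ and all other $\tau_k$ vanish. We must represent $\mathcal L$ by a positive measure.

For complex $z=t^2$ outside the bands, let $\xi$ be the eigenvalue of $M$ with $|\xi|<1$. Let $(\hat P_k,\hat S_k,\hat D_k)$ be a nonzero solution of the recurrence (4.7) at $x=z$, with free initial values, and put

$$v_j=B_{3j}^{-1/2}(\hat P_{3j},\,t\hat S_{3j})^T.$$

Then $v_{j+1}=M'v_j$ for $j<J$, and $v_{j+1}=Mv_j$ for $j\ge J$. We choose the solution for which $Mv_J=\xi v_J$.

Using the matrices $T_i$ of the $j$th period, define

$$Q_j(v)=\sum_{i=0}^2(\Gamma_{3j+i+1}-\Gamma_{3j+i})\operatorname{pr}(T_i\cdots T_0v).$$

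To $Q_0(v_0)$ we add $t\nu_0\{(\hat D_1\hat P_2-\hat P_1^2)/\beta_0-\hat P_0\hat D_0\}$. This is a quadratic form in $v_0$ whose coefficients are polynomials in $t$. Write $Q=Q_J$. By (4.4)–(4.6), for $0\le t\le t_{\max}$,

$$\|Q_j\|\le C\eta\Lambda_0^{j-J}\quad(j\le J),\qquad Q=\frac{2\eta}\chi\bigl(\bar Q+O(\eta)\bigr).\tag{4.9}$$

**Lemma 4.3.** *The function*

$$m(z)=-\frac1{t^3\hat S_0^2}\left\{\operatorname{pr}(v_0)+\sum_{j<J}Q_j(v_j)+\frac{Q(v_J)}{1-\mathrm e^{2\eta}\xi^2}\right\}\tag{4.10}$$

*has the expansion $-\sum_{i\ge0}\mathcal L(x^i)z^{-i-1}$ at infinity.*

*Proof.* Put $V_k=P_k\hat S_k-S_k\hat P_k$ and $W_k=zP_k\hat S_k-xS_k\hat P_k$. By (4.7),

$$V_{k+1}/\beta_k=V_k+\alpha_k(x-z)D_k\hat D_k,\qquad W_{k+1}/\beta_k=W_k+(x-z)P_k\hat P_k.$$

Therefore

$$\frac{\beta_k^{-2}V_{k+1}W_{k+1}-V_kW_k}{x-z}=\hat P_kP_kV_k+\hat D_kD_k(\hat P_{k+1}P_k-\hat P_kP_{k+1}).$$

Regard $U_k=B_k^{-2}\mathcal L\bigl(V_kW_k/(x-z)\bigr)$ as a formal Laurent series in $1/z$, and let $Y_k=\hat P_k\hat S_k/B_k$. Applying (4.8) gives

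$$\begin{aligned}U_{k+1}-U_k={}&\Gamma_k(Y_k-Y_{k+1})\\&+B_k^{-2}\bigl\{\tau_k(\hat D_k\hat P_{k+1}-\hat P_k^2)-\tau_{k+1}\hat P_k\hat D_k/\beta_k\bigr\}.\end{aligned}$$

Normalize the solution to be meromorphic at infinity. Since $\xi=O(z^{-3})$, both $U_k$ and $Y_k$ vanish there to an order that tends to infinity with $k$. We may thus sum over $k$ and obtain

$$-tU_0=\operatorname{pr}(v_0)+\sum_{j\ge0}Q_j(v_j).$$

Here $U_0=z\hat S_0^2\,\mathcal L(1/(x-z))$. By (4.6), the terms with $j\ge J$ form a geometric series with ratio $\mathrm e^{2\eta}\xi^2$. This gives (4.10). □

**Lemma 4.4.** *There are $K$ and $\eta_0>0$ with the following property. For all $J\ge1$ and $0<\theta\le\eta\le\eta_0$, the functional $\mathcal L$ is integration against a positive measure with infinite support contained in*

$$\{z_*\}\cup[c\eta^2,t_{\max}^2],\qquad z_*\asymp\eta\theta.$$

*The point $z_*$ is the smallest point of the support.*

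*Proof.* We locate the poles of $m$, and then check the signs of its residues and of its jump across the bands. The constants are chosen in the following order: small neighborhoods of the five positive edges of the base pattern, a large $K_1$, a much larger $K$, and finally $\eta_0$.

*Step 1: the region near zero.* A pattern near the base pattern with $\beta_0\beta_1\beta_2=\mathrm e^{-2r}$ has the matrix

$$\begin{pmatrix}\mathrm e^r+O(t^2)&at+O(t^3)\\-a't+O(t^3)&\mathrm e^{-r}+O(t^2)\end{pmatrix},\tag{4.11}$$

where $a$ and $a'$ lie between positive constants. Here $r=\eta+\theta$ for $M$, and $r=K\eta$ for $M'$.

By (4.2), the lowest edge $t_b$ of $M$ satisfies $t_b\asymp\eta$. The equation $\mathrm e^{2\eta}\xi^2=1$ means $\Delta=\pm2\cosh\eta$. It has six simple roots in $z$. Five lie near the positive edges of the base pattern. The sixth is $z_*\in(0,t_b^2)$, and $z_*\asymp\eta\theta$.

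For $t\le K_1\eta$, let $\psi_j$ be the second coordinate of $w_j$ divided by the first. If $K/K_1$ is large and $|\psi_j|\le1$, then (4.11) gives $|\psi_{j+1}|\le\mathrm e^{-K\eta}|\psi_j|+CK_1\eta$. Since $\psi_0=0$, induction yields

$$|\psi_j|\le CK_1/K\qquad(t\le K_1\eta).\tag{4.12}$$

The matrices $T_i(0)$ preserve $\operatorname{pr}$. Hence

$$Q(v)=\Gamma_{3J}(\mathrm e^{2\eta}-1)\operatorname{pr}(v)+O(\eta t)\|v\|^2.\tag{4.13}$$

*Step 2: there are no other poles.* Let $\mathcal J$ be the Jacobi matrix with quadratic form

$$\sum_k\alpha_k^{-1}\bigl(a_k-\sqrt{\beta_k}\,a_{k+1}\bigr)^2.$$

Its spectrum lies in $[0,t_{\max}^2)$. The square-summable sequence $a_k=\hat P_k/\sqrt{B_k}$ satisfies $(\mathcal J-z)a=(-z\hat S_0,0,0,\dots)$. So $\hat S_0$ can vanish only on that interval. Moreover, $-\hat P_0/(z\hat S_0)$ is a diagonal entry of the resolvent, and has positive imaginary part when $\operatorname{Im}z>0$.

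We have $t\hat S_0=[w_0,v_0]=[w_J,v_J]$. This is nonzero inside a band, where $v_J$ is not a multiple of a real vector. Where $|\Delta|\ge2$ and $t_b<t\le t_{\max}$, it is nonzero by Lemma 4.2(a).

For $0<t\le t_b$, we have $M_{11}-\xi\asymp\eta$. Thus

$$v_J\ \text{is parallel to}\ (-x,1)^T,\qquad x=\frac{M_{12}}{M_{11}-\xi}\asymp\frac t\eta\le C.\tag{4.14}$$

By (4.12), $[w_J,v_J]\ne0$ here too.

At $z=0$ the chosen solution has $\hat P_k=0$ for all $k$, and $\hat S_0\ne0$. The braces in (4.10), divided by $t$, form a holomorphic function of $z$ that vanishes there. So the singularity at zero is removable.

Consequently $m$ is holomorphic outside the bands and the six simple poles, and it has continuous boundary values on the bands. Cauchy's formula and Lemma 4.3 represent $\mathcal L$ by a real measure. Its density is $\pi^{-1}\operatorname{Im}m(z+i0)$, and its point masses are $-\operatorname{Res}m$.

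*Step 3: the point masses are positive.* Normalize $t\hat S_0=1$. The mass at a pole is

$$-Q(v_J)\Big/\frac{d\ln|\xi|}{dt},$$

which has the sign of $Q(v_J)\,d|\Delta|/dt$. At the five upper poles this is positive by (4.9) and Lemma 4.1(b). At $z_*$ we have $d|\Delta|/dt<0$, while (4.13) and (4.14) give

$$Q\bigl((-x,1)^T\bigr)\le-ct+C\eta t<0.$$

That mass is therefore positive as well.

*Step 4: a formula for the density.* On the upper side of a band, write $\xi=\mathrm e^{i\vartheta}$ and $v_0=(\zeta,1)^T$. The transfer matrices are real, so $\operatorname{Im}v_j=(\operatorname{Im}\zeta)w_j$ for $j\le J$. From $Zv_J=i\sin\vartheta\,v_J$ and $[w_J,v_J]=1$ we get

$$\operatorname{Im}\zeta=\frac{\sin\vartheta}{[w_J,Zw_J]},\qquad\operatorname{Re}v_J=\frac{Zw_J}{[w_J,Zw_J]}.$$

By Step 2, $-\operatorname{Im}\zeta/t>0$ inside the band. Put $w=w_J/\|w_J\|$ and $\Omega=[w,Zw]$, and use the same letter for a quadratic form and its symmetric bilinear form. Then (4.10) gives

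$$\operatorname{Im}m=-\frac{\operatorname{Im}\zeta}t\,(1+\Sigma_1+\Sigma_2),\qquad\Sigma_1=2\sum_{j<J}Q_j(w_j,\operatorname{Re}v_j),$$

where

$$\Sigma_2=\frac{2Q(w,Zw)(1-\mathrm e^{2\eta}\cos2\vartheta)+2\mathrm e^{2\eta}\cos\vartheta\,\{Q(Zw)-\sin^2\vartheta\,Q(w)\}}{\Omega\,\mathcal D},\tag{4.15}$$

$$\mathcal D=|1-\mathrm e^{2\eta+2i\vartheta}|^2=(\mathrm e^{2\eta}-1)^2+4\mathrm e^{2\eta}\sin^2\vartheta.$$

By (4.9) and Lemma 4.2(b), $|\Sigma_1|\le C\eta\|Z\|/|\Omega|$, uniformly in $J$. It is therefore enough to prove

$$\|Z\|\le C|\Omega|,\qquad\Sigma_2\ge-\tfrac14.\tag{4.16}$$

*Step 5: proof of (4.16).* There are three regions.

(i) Let $t$ be near a positive edge of the base pattern. Lemma 4.2(a) keeps $w$ away from the eigenvector at that edge, so $|\Omega|\ge c$. As the neighborhood and $\eta$ shrink, both $\sin\vartheta$ and $1-\mathrm e^{2\eta}\cos2\vartheta$ tend to zero. By (4.9), $\chi\mathcal D\Sigma_2/(2\eta)$ then tends uniformly to the positive constant of Lemma 4.1(b). Thus $\Sigma_2>0$.

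(ii) Let $t\ge K_1\eta$ lie outside these neighborhoods. By (4.2) and (4.11), $|\sin\vartheta|\ge ct$ and $\|Z\|\le C|\sin\vartheta|$. These constants do not depend on $K_1$ once it is large. The symmetric matrix of the form $w\mapsto[w,Zw]$ has determinant $\det Z=\sin^2\vartheta$ and norm $\|Z\|$. Hence $|\Omega|\ge c|\sin\vartheta|$. Formula (4.15) now gives

$$|\Sigma_2|\le C\eta/|\sin\vartheta|\le C/K_1\le1/4.$$

(iii) Let $t_b<t\le K_1\eta$. Put $x=t/\eta\in[c,K_1]$ and $r=1+\theta/\eta\in[1,2]$. Here $o(1)$ denotes a quantity that is uniformly small when $K$ is large and then $\eta$ is small. By (4.11)–(4.13),

$$\frac Z\eta=\begin{pmatrix}r&ax\\-a'x&-r\end{pmatrix}+o(1),\qquad\frac Q\eta=2\operatorname{pr}+o(1),\qquad w=\pm w_0+o(1).$$

Thus $\Omega=\eta(-a'x+o(1))$, which gives the first part of (4.16). Also $\sin^2\vartheta=O(\eta^2)$, so the numerator in (4.15) equals $\eta^3(-4a'x(r-1)+o(1))$. As $\mathcal D\ge4\eta^2$,

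$$\Sigma_2=\frac{\eta^2}{\mathcal D}\bigl(4(r-1)+o(1)\bigr)\ge-\tfrac14.$$

This proves (4.16). The density is positive inside every band, and the proof is complete. □

### 4.4. The Main Theorem

**Theorem 4.5.** *Let $\lambda_1>0$. There are $c,C>0$, depending only on the weights, with the following property. Let $0<\varepsilon\le1/2$, and suppose that $b=\ln(1/\sigma)$ satisfies $1\le b\le c\sqrt\kappa$. Put*

$$\omega=\min\left\{1,\frac{\ln(\kappa/b^2)}b\right\}.$$

*For either kind of error, (A) or (B), there exist a dimension $n$, a function satisfying Assumption 3.1, a point $x_0$ and a number $u\in[-\sigma,0)$ such that:*

*(i) with the single error $u$, the method (1.2), (2.1) needs more than $c\,\omega\kappa\ln(1/\varepsilon)$ iterations to reach $F_k\le\varepsilon F_0$;*

*(ii) without the error, it needs at most $C\omega^{-1}\ln(\kappa/\varepsilon)$ iterations.*

*In particular, $\mathcal N(\kappa,\sigma,\varepsilon)\ge c\,\omega\kappa\ln(1/\varepsilon)$.*

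*Proof.* Choose

$$J=\lceil C_1b\rceil,\qquad\eta=c_1\omega,\qquad\theta=\frac{C_2}{\eta\kappa}.$$

By (4.5), a large $C_1$ gives $|u|\le\sigma$. Take $c_1\le\eta_0$ so small that $2K\eta J\le\frac12\ln(\kappa/b^2)$. Take $C_2$ so large that $t_{\max}^2/z_*\le\kappa$. Since $\kappa/b^2\ge c^{-2}$, a small $c$ ensures $\eta\ge c_1/b$ and $\theta\le\eta$. So Lemma 4.4 applies.

Form the $n$-point Gauss rule of the measure. It has positive weights, its nodes lie in the interior of the convex hull of the support, and it is exact up to degree $2n-1$. An open interval of measure zero contains at most one node. These facts are in [18, Chapter III]. Let $A$ be the diagonal matrix of the nodes, let $g_0$ consist of the square roots of the weights, and put $x_0=A^{-1}g_0$. The condition number of $A$ is at most $\kappa$.

Run (1.2) with the coefficients of Section 4.2. For $k<n$, (4.8) gives

$$\|g_k\|^2=G_k,\qquad g_{k+1}^Td_k=\tau_{k+1}/\beta_k,\qquad g_k^Td_k=\tau_k-G_k<0.$$

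Thus, for $k\le n-2$, the actual $\rho_k$ and $\nu_k$ are the prescribed ones. By Lemma 3.2 and induction, so are the $\gamma_k$. The iteration is therefore the method (2.1) with the single error $u$. In case (A) the first step is slightly too short, so all these steps satisfy (1.4).

Let $\Delta_k$ be the prescribed decrease of $f$ in step $k$. It equals $\alpha_kG_k/2$ for $k\ge2$, and it is bounded for $k=0,1$. By (4.6),

$$\sum_{k<3J}\Delta_k\le Cb,\qquad G_{3J}\ge\tfrac12\mathrm e^{-2K\eta J}\ge\frac b{2\sqrt\kappa}.$$

In the slow stage $\Delta_{k+3}=\mathrm e^{-2\theta}\Delta_k$. Hence

$$\sum_{k\ge3J}\Delta_k\ge c'G_{3J}/\theta\ge c''\sqrt\kappa\ge4\sum_{k<3J}\Delta_k,$$

provided the constant in $b\le c\sqrt\kappa$ is small enough. For $k=3J+3j$, it follows that

$$\frac{F_k}{F_0}\ge\frac{\sum_{i=k}^{n-2}\Delta_i}{\sum_{i=0}^{n-2}\Delta_i}\ \xrightarrow[n\to\infty]{}\ \frac{\sum_{i\ge k}\Delta_i}{\sum_{i\ge0}\Delta_i}\ge\frac45\mathrm e^{-2\theta j}.$$

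For $j=\lfloor\ln(1/\varepsilon)/(4\theta)\rfloor$, the last expression is at least $\frac45\sqrt\varepsilon>\varepsilon$. A sufficiently large $n$ proves (i).

All eigenvalues of $A$, except possibly the smallest one $z_1$, lie in $[c\eta^2,t_{\max}^2]$. Without the error the method is linear CG, which minimizes $F_k$ over residual polynomials of degree $k$. Use $(1-z/z_1)$ times the normalized Chebyshev polynomial of degree $k-1$ for that interval. This gives $F_k/F_0\le4\kappa^2\mathrm e^{-c\eta(k-1)}$, and proves (ii). □

**Corollary 4.6.** *Fix the weights and $\varepsilon\in(0,1/2]$, and let $\kappa\to\infty$.*

*(i) Let $\sigma=\kappa^{-p}$ with fixed $p\ge8$. Then $\mathcal N=O(\sqrt\kappa)$ if $\lambda_1=0$, and $\mathcal N=\Omega(\kappa)$ if $\lambda_1>0$. If $\lambda_1>0$ and $\lambda_3=0$, then $\mathcal N=\Theta(\kappa)$.*

*(ii) If $\lambda_1>0$, then $\mathcal N=O(\sqrt\kappa)$ requires $\ln(1/\sigma)=\Omega(\sqrt\kappa)$. It holds when $\ln(1/\sigma)\ge C\sqrt\kappa\ln\kappa$, with $C$ depending on $\varepsilon$.*

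*Proof.* For $\sigma=\kappa^{-p}$ and large $\kappa$ we have $\omega\ge1/(2p)$. In general $\omega\ge1/b$, and $\mathcal N$ is nondecreasing in $\sigma$. Combine Theorems 3.3, 3.4 and 4.5. □

Exact line searches do not prevent the slowdown on a function that is only nearly quadratic.

**Corollary 4.7.** *Fix $\lambda_1>0$ and $p\ge1$. For all large $\kappa$ there are a $C^\infty$ function $\tilde f$, an initial point, and a positive definite matrix $A$ with condition number at most $\kappa$, such that*

$$\|\nabla^2\tilde f(x)-A\|\le\kappa^{-p}\lambda_{\min}(A)\quad\text{for all }x,$$

*and the following holds with exact line searches. Algorithm 2.1 needs $\Omega(\kappa)$ iterations to halve the objective gap, whereas FR, PRP and formula (2.2) need at most $\lceil6\sqrt\kappa\rceil$.*

*Proof.* Take case (B) of Theorem 4.5 with $\sigma=\kappa^{-p-8}$ and $\varepsilon=1/2$. There $\|g_0\|=1$, $\alpha_0\asymp1$ and $\lambda_{\min}(A)\ge1/\kappa$. Let $\psi$ be a smooth cutoff that equals one near $x_0$ and is supported within distance $\alpha_0/4$ of $x_0$. On its support $f>f(x_1)$. Put

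$$\tilde f(x)=f(x)-\frac u{1+u}\,\psi(x)\,g_0^T(x-x_0).$$

The Hessian changes by $O(|u|)$. This gives the stated estimate and the strong convexity of $\tilde f$.

Since $\nabla\tilde f(x_0)=g_0/(1+u)$, the first exact step still leads to $x_1$, and $\beta_0d_0$ is multiplied by $1+u$. On the set $\{f\le f(x_1)\}$ the two functions have the same values and gradients. Each method therefore follows its run on $f$ with the error (B). Apply Theorem 4.5 and Theorem 3.3(i). □

## 5. Conclusions

The formulas (1.3) are identical on quadratic functions with exact line searches, yet the line search accuracies they need in the worst case differ exponentially. This answers the question of [7] about the weights in one precise sense: among the convex combinations of FR and WYL, only FR keeps the $\sqrt\kappa$ bound on quadratic functions under polynomially small errors. Formula (2.2) keeps that bound too. It also retains the inequalities $0\le\beta_k\le2\beta_k^{\rm FR}$ and the Property (∗) on which the convergence theory of WYL rests.

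Our examples have large dimension, and the matrix is chosen together with the error. We have not shown that random or rounding errors typically cause the slowdown, and we have not treated restarts or weights whose sum differs from one. These cases remain to be studied, as does the logarithmic gap in Corollary 4.6(ii).
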